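\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IV}{\mathbb{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{A finite de Finetti theorem for the spectrum of symmetric random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the entries of a real symmetric $N\times N$ matrix in a given set of upper triangular positions form a finite exchangeable family, the other entries being deterministic. We compare it with the matrix whose random entries are drawn independently from the empirical distribution of the family. At each point, the eigenvalue distribution function of the first matrix differs from the expected one of the second by $O(N^{-1/2})$, with Gaussian tails and absolute constants. Nothing is assumed about moments, scaling or the set of positions, and in this generality the bound is optimal up to constants. For periodic band matrices of diverging bandwidth, and for strict ones whose relative half-width in addition tends to $0$ or $1$, we deduce an almost sure semicircle law with random radius under a condition of Lindeberg--Feller type. The condition is also necessary if the median of the scaled entries tends to zero or if $N$ minus the bandwidth diverges.
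\end{abstract}

\section{Introduction}

For a real symmetric $N\times N$ matrix $M$ with eigenvalues $\lambda_1(M),\dots,\lambda_N(M)$ we write
\[
\nu_M=\frac1N\sum_{j=1}^N\delta_{\lambda_j(M)},\qquad F_M(t)=\nu_M\big((-\infty,t]\big).
\]
The Kolmogorov distance $d(\mu,\mu')$ of two probability measures on $\IR$ is the supremum distance of their distribution functions, and $\Rightarrow$ denotes weak convergence. The semicircle distribution $\sigma_v$ has density $(2\pi v)^{-1}\sqrt{(4v-x^2)_+}$ for $v>0$, and $\sigma_0=\delta_0$. Variances are denoted by $\IV$. The letters $C,c$ stand for positive absolute constants that may change from line to line.

A family of random variables is \emph{exchangeable} if its law is invariant under permutations of finitely many indices. Our starting point is the following result on band matrices (see Definition~\ref{def:band} for the terminology).

\begin{theorem}[Kirsch and Kriecherbauer \cite{KK}]\label{thm:KK}
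Let $X_N$ be band matrices with admissible patterns and bandwidths $w_N$, filled with the first terms of an infinite exchangeable sequence that has finite moments of all orders. Let $V$ be the limiting empirical variance of the sequence. Then $\nu_{X_N/\sqrt{w_N}}\Rightarrow\sigma_V$ in probability. The convergence is almost sure if $\sum_N(Nw_N)^{-1}<\infty$.
\end{theorem}

The proof rests on de Finetti's theorem, by which an infinite exchangeable sequence is a mixture of i.i.d.\ sequences. Finite exchangeable families have no such representation. The basic example is a list of $n$ numbers in random order. The finite de Finetti theorem of Diaconis and Freedman \cite{DF} applies in general only to $o(\sqrt n)$ of the variables, whereas a matrix uses all of them.

The closest earlier result for finite families is due to Chatterjee \cite{Ch}. He proved the semicircle law in probability for full matrices whose empirically standardised entries have fourth moment $o(N^{2/3})$. Adamczak, Chafa\"i and Wolff \cite{ACW} adapted his argument to singular values in their proof of a circular law. Both arguments compare with Gaussian matrices and need moment bounds. For band matrices with Curie--Weiss entries at inverse temperature at most $1$, Fleermann, Kirsch and Kriecherbauer \cite{FKK} obtained almost sure convergence when $\sum_Nw_N^{-3}<\infty$.

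We show that, as far as the eigenvalue distribution is concerned, the conclusion of de Finetti's theorem holds approximately for \emph{every} finite exchangeable family. Let $L$ be the empirical distribution of the exchangeable entries of $X_N$. Let $\Gamma(L)$ be the expected eigenvalue distribution measure when these entries are replaced by independent ones with law $L$. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:intro}
\IP\Big(\big|F_{X_N}(t)-\Gamma(L)\big((-\infty,t]\big)\big|>s\Big)\le 2e^{-cNs^2}\qquad(t\in\IR,\ s>0).
\end{equation}
This holds for any set of random positions and with no assumption on the entries other than exchangeability. Thus it also covers sparse and heavy-tailed matrices and bounded bandwidths, where the semicircle law fails. For independent entries, an inequality of this form around the mean is well known, see \cite{GL,BCC}. To our knowledge, it was not known that the difference in \eqref{eq:intro} even tends to zero for general exchangeable entries.

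The paper is organised as follows. Section~\ref{sec:iid} prepares the application to band matrices with a criterion for the semicircle law when the entries are i.i.d.\ with an $N$-dependent law. In Section~\ref{sec:main} we prove \eqref{eq:intro} and show that it is optimal up to constants for periodic bands of every half-width $b_N\ge1$.

Section~\ref{sec:sc} combines these results. Theorem~\ref{thm:sc} extends Theorem~\ref{thm:KK} to finite exchangeable families and removes the summability condition. It also replaces the moment assumption by a condition on $L$ that is necessary as well, provided that $N-w_N\to\infty$ or that the median of the scaled entries tends to zero. We do not address the results of \cite{KK} on operator norms.

The proof of \eqref{eq:intro} replaces the entries one at a time, as in the Lindeberg method of \cite{Ch}, and uses the row-by-row martingale familiar from \cite{GL,BCC}. Without moments there is no Taylor expansion. We use instead that the number of eigenvalues below $t$ depends on a single row only through the sign of a quadratic polynomial. The required estimate for such signs, Proposition~\ref{prop:key}, is the main new ingredient and is proved in the Appendix.

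\section{Band ensembles with independent entries}\label{sec:iid}

After fixing the terminology we determine when band matrices with i.i.d.\ entries obey the semicircle law in expectation. In this section the scaling is absorbed into the law of the entries.

\subsection{Band patterns}

\begin{definition}\label{def:band}
Let $0\le b_N\le N-1$ be an integer. The \emph{strict band pattern} of half-width $b_N$ consists of the positions $(i,j)$, $1\le i\le j\le N$, with $j-i\le b_N$. The \emph{periodic band pattern} consists of those with $\min(j-i,N-j+i)\le b_N$. The \emph{bandwidth} is $w_N=\min(N,2b_N+1)$. A \emph{band matrix} is a real symmetric matrix whose upper triangular part vanishes outside the pattern.

A sequence of band patterns is \emph{admissible} if $b_N\to\infty$ and either all patterns are periodic, or all are strict and $b_N/N$ tends to $0$ or to $1$.
\end{definition}

Full matrices correspond to $b_N=N-1$. We shall use the standard bounds
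\begin{equation}\label{eq:pert}
d(\nu_M,\nu_{M'})\le\frac{\operatorname{rank}(M-M')}N,\qquad |\lambda_j(M)-\lambda_j(M')|\le\|M-M'\|_{op},
\end{equation}
the eigenvalues being ordered. The periodic band matrix $P_N$ with all entries in the band equal to $1$ is circulant. Its eigenvalues are
\begin{equation}\label{eq:PN}
w_N\quad\text{and}\quad\frac{\sin(\pi jw_N/N)}{\sin(\pi j/N)},\quad 1\le j\le N-1 .
\end{equation}
At most $1+N/u$ of them exceed $u>0$ in modulus. Hence, if $a_N\to0$, then $a_NP_N$ is the sum of a matrix of norm $o(1)$ and a matrix of rank $o(N)$. This way of removing the mean is taken from \cite{KK}.

\subsection{A criterion for the semicircle law}

\begin{definition}\label{def:G}
Let $0\le v<\infty$. A sequence $(\rho_N)_N$ of probability measures on $\IR$ satisfies \emph{condition} $(G_v)$ if, for $Y_N$ with law $\rho_N$,
\[
w_N\,\IP(|Y_N|>\epsilon)\to0\ \text{ for all }\epsilon>0,\qquad w_N\,\IV\big(Y_N1_{\{|Y_N|\le1\}}\big)\to v .
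\]
\end{definition}

This is the classical condition for a sum of $w_N$ independent copies of $Y_N$ to be asymptotically normal after centring. Part a) of the next proposition is of a familiar type, see \cite{Pa,BMP,Jung}. Related converse statements can be found in \cite{Chin} and in the work of Girko cited there. We include a proof of the form we need.

\begin{proposition}\label{prop:iid}
Let $W_N$ be band matrices with admissible patterns whose entries in the pattern are i.i.d.\ with law $\rho_N$. Let $a_N$ be a median of $\rho_N$.
\begin{itemize}
\item[a)] If $(G_v)$ holds, then $\IE\nu_{W_N}\Rightarrow\sigma_v$.
\item[b)] If $\IE\nu_{W_N}\Rightarrow\sigma_v$, and if $a_N\to0$ or $N-w_N\to\infty$, then $(G_v)$ holds.
\end{itemize}
Both statements also hold along subsequences.
\end{proposition}

\begin{proof}
The strict and the periodic matrix can be coupled so that they differ in at most $2\min(b_N,N-1-b_N)$ rows. By \eqref{eq:pert} we may therefore assume that the patterns are periodic. We write $w=w_N$, and $Y$ for a variable with law $\rho_N$.

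a) Choose $\epsilon_N\to0$ with $w\,\IP(|Y|>\epsilon_N)\to0$. Replacing all entries of modulus above $\epsilon_N$ by zero is a perturbation of expected rank $o(N)$. The $L^2$-distance between $Y1_{\{|Y|\le\epsilon_N\}}$ and $Y1_{\{|Y|\le1\}}$ is $o(w^{-1/2})$, so the new entries have variance $(v+o(1))/w$. Their mean tends to zero and may be subtracted, by the observation after \eqref{eq:PN}. We are left with centred entries bounded by $2\epsilon_N$.

Expand the expected trace of the $k$-th power as a sum over closed paths. Only paths using each edge at least twice contribute. There are $O(Nw^{u-1})$ such paths with $e$ distinct edges and $u\le e+1$ distinct vertices, and each contributes $O(\epsilon_N^{k-2e}w^{-e})$. After division by $N$ only the case $k=2e$, $u=e+1$ survives. These paths traverse each edge of a tree twice, and their number is $(1+o(1))Nw^{e}$ times the $e$-th Catalan number. Thus the moments converge to those of $\sigma_v$.

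b) Call a sequence of random symmetric matrices $M_N$ \emph{essentially bounded} if $\IE\nu_{M_N}(\IR\setminus[-R,R])\to0$ for some $R$. Equivalently, $M_N$ is the sum of a matrix of bounded norm and one of expected rank $o(N)$. This property is preserved under sums and differences, whatever the joint law. By assumption $(W_N)_N$ has it.

\emph{Step 1. We have $w\,\IP(|Y-a_N|>\epsilon)\to0$ for all $\epsilon>0$.} Otherwise, after passing to a subsequence and possibly changing signs, $\IP(Y>a_N+\epsilon)\ge\theta/w$ for some $\theta\in(0,\frac14]$. Let $\rho^+$ and $\rho^-$ be the laws of $Y$ conditioned on $Y>a_N+\epsilon$ and on $Y\le a_N$. With $p=2\theta/w$ we have $\rho_N=\frac p2(\rho^++\rho^-)+(1-p)\rho^0$ for a probability measure $\rho^0$.

Couple two copies $W_N,W_N'$ independently at each position. With probability $1-p$ both entries equal one sample from $\rho^0$. Otherwise the pair has law $\frac12(\rho^+\otimes\rho^-+\rho^-\otimes\rho^+)$. The entries of $W_N-W_N'$ in the band are then non-zero with probability $p$, and in that case they exceed $\epsilon$ in modulus.

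Fix $l\ge2$. In the graph of non-zero entries, a given vertex is the centre of a component that is a loopless star with $l$ leaves with probability at least $\binom{w-1}{l}p^l(1-p)^{(l+1)w}$. This is bounded away from zero for large $N$. Each such component produces an eigenvalue larger than $\epsilon\sqrt l$. As $l$ is arbitrary, $W_N-W_N'$ is not essentially bounded, a contradiction.

\emph{Step 2. Put $\tilde Y=(Y-a_N)1_{\{|Y-a_N|\le1\}}$. Then $v_N=w\IV(\tilde Y)$ is bounded.} Let $\tilde W_N,\tilde W_N'$ be independent band matrices with i.i.d.\ entries distributed as $\tilde Y$. By Step 1 their difference is essentially bounded. If $v_N\to\infty$ along a subsequence, the expected eigenvalue distribution measures of $(\tilde W_N-\tilde W_N')/\sqrt{2v_N}$ therefore tend to $\delta_0$. But they tend to $\sigma_1$ by a).

It now suffices to prove $(G_v)$ along any subsequence on which $v_N$ converges, say to $v'$. There the laws of $Y-a_N$ satisfy $(G_{v'})$. By a), $W_N-a_NP_N$ is essentially bounded, and hence so is $a_NP_N$.

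\emph{Step 3. We have $a_N\to0$.} We only need to show that no subsequence of $(P_N)_N$ is essentially bounded if $N-w\to\infty$. For fixed $0<\delta<\frac12$,
\[
\Big|\sum_{1\le j\le\delta N}\cos\frac{2\pi jw}N\Big|\le\frac1{\sin(\pi w/N)}\le\frac N{2\min(w,N-w)}=o(N).
\]
So the average of $\sin^2(\pi jw/N)$ over these $j$ tends to $\frac12$, and eventually $|\sin(\pi jw/N)|\ge\frac12$ for at least a quarter of them. The corresponding eigenvalues \eqref{eq:PN} have modulus at least $1/(2\pi\delta)$, and $\delta$ is arbitrary.

Finally, for $|a_N|\le\frac12$ the variables $\tilde Y$ and $Y1_{\{|Y|\le1\}}-a_N$ differ by at most $3\cdot1_{\{|Y|>1/2\}}$. By Steps 1 and 3, $(\rho_N)_N$ itself satisfies $(G_{v'})$. Part a) gives $v'=v$.
\end{proof}

\section{Exchangeable entries and a de Finetti theorem for the spectrum}\label{sec:main}

This section contains the main result, its proof and an example showing that it is sharp. The band structure plays no role in the theorem.

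\subsection{The comparison theorem}

\begin{definition}\label{def:H}
Let $\cE$ be a set of $n\ge1$ positions $(i,j)$ with $1\le i\le j\le N$. Fix a real symmetric $N\times N$ matrix $H_0$ and real weights $\kappa_{ij}$. For $y\in\IR^{\cE}$ let $H(y)$ be the symmetric matrix with upper triangular entries
\[
H(y)(i,j)=\begin{cases}H_0(i,j)+\kappa_{ij}\,y_{ij}&\text{if }(i,j)\in\cE,\\ H_0(i,j)&\text{otherwise.}\end{cases}
\]
For a probability measure $\rho$ on $\IR$ set $\Gamma(\rho)=\int\nu_{H(y)}\,d\rho^{\otimes\cE}(y)$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. In the setting of Definition~\ref{def:H}, let $\xi=(\xi_e)_{e\in\cE}$ be any exchangeable family of real random variables and let $L=\frac1n\sum_e\delta_{\xi_e}$. Then for all $s>0$:
\begin{itemize}
\item[a)] For every $t\in\IR$,
\[
\IP\Big(\big|F_{H(\xi)}(t)-\Gamma(L)\big((-\infty,t]\big)\big|>s\ \Big|\ L\Big)\le2e^{-cNs^2}.
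\]
\item[b)] $\displaystyle\IP\Big(d\big(\nu_{H(\xi)},\Gamma(L)\big)>s+\tfrac1N\ \Big|\ L\Big)\le4Ne^{-cNs^2}$.
\end{itemize}
\end{theorem}

Consider any sequence of such matrices, one for each $N$, on a common probability space. By b) and the Borel--Cantelli lemma,
\begin{equation}\label{eq:as}
d\big(\nu_{H(\xi)},\Gamma(L)\big)=O\big(\sqrt{(\log N)/N}\big)\quad\text{almost surely.}
\end{equation}

We now state the estimate on which the proof depends. \emph{Quadratic} always means of degree at most two. Let $\rho$ be a compactly supported probability measure on $\IR$ without atoms, and let $Y_1,Y_2,\dots$ be i.i.d.\ with law $\rho$. For a real quadratic polynomial $Q$ in $r$ variables put $g=1_{\{Q\le0\}}$ and
\begin{gather*}
g_j(y)=g(Y_1,\dots,Y_{j-1},y,Y_{j+1},\dots,Y_r),\\
\psi_j(y)=\IE g_j(y)-\IE g(Y_1,\dots,Y_r),\qquad\psi=\frac1r\sum_{j=1}^r\psi_j .
\end{gather*}
Let $\Psi_r$ be the set of all functions $\psi$ obtained in this way. The variables $\psi_j(Y_j)$ are mutually orthogonal projections of $g-\IE g$. So $\sum_j\|\psi_j\|^2\le\frac14$, where $\|\cdot\|$ is the norm of $L^2(\rho)$. Consequently
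\begin{equation}\label{eq:basic}
\int\psi\,d\rho=0,\qquad|\psi|\le1,\qquad\|\psi\|^2\le\frac1{4r}.
\end{equation}
For a single $\psi$ the average of $m$ samples is thus of order at most $(rm)^{-1/2}$. The point is that taking the supremum over all $Q$ costs only a constant factor, whatever $\rho$ is.

\begin{proposition}\label{prop:key}
For all $m\ge r\ge1$ and every countable $\Psi\subset\Psi_r$,
\[
\IE\sup_{\psi\in\Psi}\Big|\frac1m\sum_{i=1}^m\psi(Y_i)\Big|\le\frac C{\sqrt{rm}} .
\]
\end{proposition}

The proof is given in the Appendix.

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: Reductions.} Given $L$, the family $\xi$ is a uniformly random arrangement of fixed numbers $x_1,\dots,x_n$. We may assume that $t$ avoids the finite set of eigenvalues of all principal submatrices of the matrices $H(y)$, $y\in\{x_1,\dots,x_n\}^{\cE}$. The remaining $t$ follow because both distribution functions in a) are right-continuous step functions with jumps in this set.

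Put $\cN(y)=NF_{H(y)}(t)$. Choose $\eta>0$ so small that increasing the coordinates of any such $y$ by at most $\eta$ moves none of these eigenvalues to or across $t$. Let $\rho_l$ be the uniform distribution on $[x_l,x_l+\eta]$ and $\rho=\frac1n\sum_l\rho_l$. Replacing each occurrence of $x_l$ by an independent sample from $\rho_l$ does not change $\cN$. So we may work with the atomless measure $\rho$ in place of $L$.

Let $H^{(i)}$ be $H=H(y)$ without row and column $i$, and let $h$ be the $i$-th column of $H$ without its diagonal entry. For $y\in(\operatorname{supp}\rho)^{\cE}$ the Schur complement and Sylvester's law of inertia give
\begin{equation}\label{eq:schur}
\cN(y)=\#\{j:\lambda_j(H^{(i)})\le t\}+1_{\{H(i,i)-t-h^T(H^{(i)}-t)^{-1}h\,\le\,0\}} .
\end{equation}
As a function of the variables in row $i$, this is a constant plus $1_{\{Q\le0\}}$ with $Q$ quadratic.

\emph{Step 2: Ordering the rows.} Start with $I_N=\{1,\dots,N\}$. Given a set $I_k$ of $k$ indices, let $m_k$ be the number of positions of $\cE$ with both indices in $I_k$. Choose $i_k\in I_k$ occurring in the fewest of these positions. Let $\cE_k$ be the set of those in which it occurs, and put $d_k=|\cE_k|$ and $I_{k-1}=I_k\setminus\{i_k\}$. The sets $\cE_N,\dots,\cE_1$ partition $\cE$. Since $d_k\le2m_k/k$,
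\begin{equation}\label{eq:order}
m_{k-1}=m_k-d_k\ge kd_k/4\qquad(k\ge4).
\end{equation}

\emph{Step 3: Filling the matrix.} We fill $\cE_N,\cE_{N-1},\dots,\cE_1$ in this order, one entry at a time. In each step we choose a uniformly random empty position of the current set and, independently, a uniformly random unused label $l\in\{1,\dots,n\}$. We put a sample from $\rho_l$ in that position. The final assignment of labels to positions is uniform.

At any stage let $Z$ be the expectation of $\cN$ when the filled positions keep their values and the empty ones receive independent samples from $\rho$. Let $Z_k$ be its value just before $\cE_k$ is filled, and let $\cG_k$ be the $\sigma$-algebra of the history up to that moment. Let $Z_0$ be the final value. Then $Z_N=N\Gamma(L)((-\infty,t])$, while $Z_0$ has the law of $NF_{H(\xi)}(t)$. By \eqref{eq:schur}, $|Z_{k-1}-Z_k|\le1$.

Consider the step in which $r$ positions of $\cE_k$ are still empty. The set $R_{k,r}$ of unused labels is a uniformly distributed subset of $\{1,\dots,n\}$ of size $m=m_{k-1}+r$. Fix the history and the auxiliary samples on $\cE_{k-1},\dots,\cE_1$. By \eqref{eq:schur}, $\cN$ is then a constant plus a function $1_{\{Q\le0\}}$ of the $r$ empty entries of $\cE_k$. The step changes the law of one of them, chosen uniformly, from $\rho$ to $\frac1m\sum_{l\in R_{k,r}}\rho_l$. The expectation changes by the integral of the corresponding $\psi\in\Psi_r$ against this measure. After averaging over the auxiliary samples, we see that the conditional expectation of the increment of $Z$ is bounded in modulus by
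\[
D_{k,r}=\sup_{\psi\in\Psi_r}\Big|\frac1m\sum_{l\in R_{k,r}}\int\psi\,d\rho_l\Big| .
\]
Hence $\Delta_k=\IE(Z_{k-1}-Z_k\mid\cG_k)$ satisfies
\begin{equation}\label{eq:drift}
|\Delta_k|\le\min\Big(1,\ \sum_{r=1}^{d_k}\IE(D_{k,r}\mid\cG_k)\Big).
\end{equation}

\emph{Step 4: Moments of $D_{k,r}$.} The vectors $(\int\psi\,d\rho_l)_l$ lie in $\IR^n$, so the supremum may be restricted to a countable set $\Psi\subset\Psi_r$. By Hoeffding's comparison theorem \cite[Proposition A.1.9]{VW}, the expectation of a convex function of a sum of vectors sampled without replacement is at most that for sampling with replacement. Together with Jensen's inequality this gives, for $p\ge1$,
\[
\|D_{k,r}\|_{L^p}\le\|D\|_{L^p},\qquad D=\sup_{\psi\in\Psi}\Big|\frac1m\sum_{i=1}^m\psi(Y_i)\Big| .
\]
For a countable class of centred functions bounded by $1$ with variances at most $\sigma^2$, Talagrand's inequality \cite[Theorem 3]{Ma} states that
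\[
\IP\big(D\ge2\IE D+C\sigma\sqrt{x/m}+Cx/m\big)\le e^{-x}\qquad(x>0).
\]
With \eqref{eq:basic} and Proposition~\ref{prop:key} we obtain
\begin{equation}\label{eq:Dp}
\|D_{k,r}\|_{L^p}\le C\Big(\sqrt{\frac p{rm}}+\frac pm\Big).
\end{equation}

\emph{Step 5: Summation.} For $k\ge4$, \eqref{eq:order} shows that the sum of \eqref{eq:Dp} over $r\le d_k$ is at most $C(\sqrt{p/k}+p/k)$. Using the bound $1$ in \eqref{eq:drift} when $k<\max(p,4)$, we get $\|\Delta_k\|_{L^p}\le C\sqrt{p/k}$ for all $k$. Thus $\|\sum_k\Delta_k\|_{L^p}\le C\sqrt{pN}$.

The variables $Z_{k-1}-Z_k-\Delta_k$, $k=N,\dots,1$, are martingale differences bounded by $2$. By Azuma's inequality their sum obeys the same estimate. Therefore $\|Z_0-Z_N\|_{L^p}\le C\sqrt{pN}$ for all $p\ge1$, which implies a).

For b), let $t_1,\dots,t_{N-1}$ be the quantiles of $\Gamma(L)$ of orders $\frac1N,\dots,\frac{N-1}N$. By monotonicity, the Kolmogorov distance is at most $1/N$ plus the largest difference of the two distribution functions, or of their left limits, at these points. The left limits are values at fixed slightly smaller points. Now apply a) and a union bound. \qed

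\subsection{Optimality}

No other function of $L$ approximates the eigenvalue distribution better than $\Gamma(L)$ does, up to the constants, uniformly in the entries.

\begin{proposition}\label{prop:sharp}
Let $N\ge C$ and $1\le b_N\le N-1$. Fill the periodic band pattern with $\lfloor N/10\rfloor$ ones, equally many twos, and zeros otherwise, in uniformly random order. Then the resulting band matrix $X_N$ satisfies
\[
\IP\big(|F_{X_N}(\tfrac12)-a|\ge s\big)\ge c\,e^{-CNs^2}\qquad\text{for all }a\in\IR,\ 0\le s\le c .
\]
\end{proposition}

\begin{proof}
Write $w=w_N\ge3$, so that $n=N(w+1)/2$. Let $G$ be the number of components of the graph of non-zero entries that are loopless paths with three edges, carrying two ones and a two. The band contains at least $cNw^3$ paths with three edges. Each receives these values with probability at least $cw^{-3}$. Given this, the at most $4w$ other positions meeting its vertices are all zero with probability at least $(1-1/w)^{4w}\ge c$. So $\IE G\ge cN$. As $G\le N$, it follows that $\IP(G\ge cN)\ge c$ with a smaller $c$.

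Such a component has characteristic polynomial $\lambda^4-6\lambda^2+1$ if the two is on the middle edge, and $\lambda^4-6\lambda^2+4$ otherwise. It has three eigenvalues below $\frac12$ in the first case and two in the second. Condition on everything except the location of the two within each of these components. Then $NF_{X_N}(\frac12)$ is a constant plus a binomial variable with parameters $G$ and $\frac13$. By Stirling's formula, each of its two tails at distance $u\le G/4$ from the mean has probability at least $ce^{-Cu^2/G}$. Take $u=Ns$.
\end{proof}

\section{The random semicircle law}\label{sec:sc}

We return to band matrices. The matrices $X_N$ are defined on a common probability space, but no relation between different $N$ is assumed.

\begin{theorem}\label{thm:sc}
Let $X_N$ be band matrices with admissible patterns. Suppose that for each $N$ the entries in the pattern form an exchangeable family. Let $L_N$ be the empirical distribution of these entries divided by $\sqrt{w_N}$, and let $\mu_N=\nu_{X_N/\sqrt{w_N}}$. With probability one, the following holds for all $v\in[0,\infty)$ and along all subsequences.
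\begin{itemize}
\item[a)] If $(L_N)_N$ satisfies $(G_v)$, then $\mu_N\Rightarrow\sigma_v$.
\item[b)] Suppose that $N-w_N\to\infty$ or that the $L_N$ have medians tending to zero. If $\mu_N\Rightarrow\sigma_v$, then $(L_N)_N$ satisfies $(G_v)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a realisation for which \eqref{eq:as} holds and apply Proposition~\ref{prop:iid} with $\rho_N=L_N$.
\end{proof}

Some proviso is needed in b), because adding a constant to all entries of a full matrix is a perturbation of rank one. Since $v$ may depend on the realisation, the radius of the semicircle may be random. The following corollary makes this explicit and contains Theorem~\ref{thm:KK}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:sc} let $\xi_{N,1},\dots,\xi_{N,n_N}$ be the entries of $X_N$ in the pattern, and let $V_N$ be their empirical variance.
\begin{itemize}
\item[a)] Suppose that, almost surely, $V_N\to V<\infty$ and
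\begin{equation}\label{eq:lind}
\frac1{n_N}\sum_i\xi_{N,i}^2\,1_{\{|\xi_{N,i}|>\epsilon\sqrt{w_N}\}}\to0\qquad\text{for all }\epsilon>0 .
\end{equation}
Then $\mu_N\Rightarrow\sigma_V$ almost surely. The same holds with convergence in probability in both hypothesis and conclusion.
\item[b)] Suppose that $\xi_{N,i}=\xi_i$ for an arbitrary infinite exchangeable sequence $(\xi_i)_i$ of real random variables. Then, almost surely, $V=\lim V_N$ exists in $[0,\infty]$, we have $\mu_N\Rightarrow\sigma_V$ if $V<\infty$, and no subsequence of $(\mu_N)_N$ tends to a semicircle distribution if $V=\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
a) The first quantity in Definition~\ref{def:G} is at most $\epsilon^{-2}$ times the average in \eqref{eq:lind}. The second is the empirical variance $V_N'$ of the truncated entries $\xi_{N,i}1_{\{|\xi_{N,i}|\le\sqrt{w_N}\}}$. Moreover $(\sqrt{V_N}-\sqrt{V_N'})^2$ is at most the average in \eqref{eq:lind} with $\epsilon=1$. So $(G_V)$ holds. For convergence in probability, pass to almost surely convergent subsequences.

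b) By de Finetti's theorem we may assume that the $\xi_i$ are i.i.d.\ with some law $\Lambda$. If $\Lambda$ has a finite second moment, the strong law of large numbers verifies the hypotheses of a). Otherwise it shows that for every integer $T$ the lower limits of both $V_N$ and $V_N'$ are at least $\frac12\iint_{[-T,T]^2}(x-y)^2\,d\Lambda(x)\,d\Lambda(y)$. Hence both tend to infinity. The medians of $L_N$ tend to zero, so Theorem~\ref{thm:sc}~b) applies.
\end{proof}

\begin{remark}
Applied to standardised entries of full matrices, part a) contains the semicircle law of \cite{Ch}, since a fourth moment of order $o(N)$ implies \eqref{eq:lind} in probability. For entries $\pm1$ condition \eqref{eq:lind} is automatic, and $V_N=1-M_N^2$ with $M_N$ the empirical mean. Part b) could also be deduced from Section~\ref{sec:iid} and the known concentration for independent entries. It is for finite families that Theorem~\ref{thm:main} is needed.
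\end{remark}

\begin{remark}
Other limit laws transfer in the same way. Replacing the entries one at a time and using \eqref{eq:schur}, which holds almost surely for all but countably many $t$, gives $d(\Gamma(\rho),\Gamma(\rho'))\le\frac{2n}Nd(\rho,\rho')$. For example, let $0<\gamma<2$ and fill a full symmetric matrix $X_N$ with the numbers $(n/k)^{1/\gamma}$, $1\le k\le n$, in uniformly random order. Then $L$ is within $1/n$ of the Pareto law with tail $u^{-\gamma}$, $u\ge1$. For i.i.d.\ entries with this law, the expected eigenvalue distribution measures on the scale $N^{1/\gamma}$ converge to the heavy-tailed law of Ben Arous and Guionnet \cite{BG}. By \eqref{eq:as}, $\nu_{X_N/N^{1/\gamma}}$ converges to the same law almost surely.
\end{remark}

\appendix
\section{Signs of quadratic polynomials}

We prove Proposition~\ref{prop:key}, keeping the notation introduced before its statement. We write $Y=(Y_1,\dots,Y_r)$ and define the sections $Q_j$ of $Q$ in the same way as the $g_j$. Let $\cP$ be the space of real quadratic polynomials in one variable.

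In the first subsection we split $\IR$ into about $\log r$ sets on which the variation of every $\psi\in\Psi_r$ is controlled. This alone would prove the proposition with an extra factor $\log r$. The second subsection provides the tool for showing that $\psi$ is moreover close to the three-dimensional space $\cP$, except on a set of small measure. The last subsection combines the two facts.

\subsection{Bounds on the variation}

Fix $\alpha=1/3200$. We use the following consequence of Kane's theorem \cite{Ka}. Let $f=1_{\{R\le0\}}$ on $\{-1,1\}^j$, where $R$ is a polynomial of degree at most $4$. At a uniformly random point, the expected number of coordinates whose flip changes $f$ is at most $C\sqrt j\,(\log 2j)^C\le Cj^{1/2+\alpha}$. (The logarithm is removed in the recent preprint \cite{OA}, which we do not need.)

Now let $h=1_{\{R\le0\}}$ on $\IR^r$ with $\deg R\le4$, and let $\IV_i$ denote the variance with respect to $Y_i$ alone. Generate each of $Y_1,\dots,Y_j$ by using a random sign to select one of two independent samples. Given the samples and the other variables, $R(Y)$ is a polynomial of degree at most $4$ in the signs. Therefore
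\begin{equation}\label{eq:kane}
\sum_{i=1}^j\IE\,\IV_ih(Y)\le Cj^{1/2+\alpha}\qquad(1\le j\le r).
\end{equation}

\begin{lemma}\label{lem:int}
There is a compact interval $I$ with $\rho(I)=\frac1{21}$, depending only on $\rho$, such that:
\begin{itemize}
\item[a)] $\rho\big(|P|\ge\frac14|P(y)|\big)\ge\frac1{21}$ for all $P\in\cP$ and $y\in I$.
\item[b)] $\sum_{j=1}^r\IP(g_j\text{ is not constant on }I)\le Cr^{1/2+\alpha}$ for all $r$ and $Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Divide the convex hull of the support into seven consecutive closed intervals of mass $\frac17$. Let $T$ be a shortest one and $\ell>0$ its length. An interval of length $2\ell$ meets the interiors of at most three of the seven. Hence
\begin{equation}\label{eq:two}
\rho\big(\{z:|z-\zeta_1|>\ell,\ |z-\zeta_2|>\ell\}\big)\ge\tfrac17\qquad\text{for all }\zeta_1,\zeta_2\in\mathbb C .
\end{equation}
Divide $T$ into consecutive closed intervals $T^-,I,T^+$ of mass $\frac1{21}$. Below, roots are complex and counted with multiplicity.

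a) We may assume that $P$ is not constant. If it has two roots within distance $2\ell$ of $y$, use \eqref{eq:two}. Otherwise it has at most one such root. On one of $T^\pm$ all points are at least as far from that root as $y$ is. Every other root $\zeta$ satisfies $|z-\zeta|\ge\frac12|y-\zeta|$ for $z\in T$. Thus $|P|\ge\frac14|P(y)|$ on one of $T^\pm$.

b) If $g_j$ is not constant on $I$, then $Q_j\not\equiv0$ has a root in $I$. If this is its only root in $T$, then $Q_j$ has opposite signs on the interiors of $T^-$ and $T^+$, so $\IV_jg\ge21^{-2}$. By \eqref{eq:kane} and Markov's inequality this case contributes at most $Cr^{1/2+\alpha}$.

It remains to consider the event $E_j$ that $Q_j\not\equiv0$ has two roots in $T$. The coefficient $a_j$ of $y^2$ in $Q_j(y)$ is deterministic. We may assume that $|a_1|\ge\dots\ge|a_r|$, and we need only treat $j$ with $a_j\ne0$. For such a $j$ let $h=1_{\{Q^2\le a_j^2\ell^4\}}$. On $E_j$ we have $|Q_j|\le|a_j|\ell^2$ throughout $T$. Since $E_j$ is independent of $Y_j$, this gives $\IP(E_j)\le7\,\IE h(Y)$.

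For $i\le j$, the inequality $|Q_i(y)|\le|a_j|\ell^2$ forces $y$ to lie within distance $\ell$ of a root of $Q_i$. By \eqref{eq:two} the mean $p$ of $h(Y)$ with respect to $Y_i$ is at most $\frac67$, so $\IV_ih=p(1-p)\ge p/7$. Now \eqref{eq:kane} yields $\frac j7\IE h(Y)\le Cj^{1/2+\alpha}$. Hence $\IP(E_j)\le Cj^{-1/2+\alpha}$, and we sum over $j$.
\end{proof}

We apply the lemma repeatedly. Put $s_k=r(20/21)^k$ and let $K\ge0$ be minimal with $s_K\le1$. Start with $\Omega_0=\IR$. For $k<K$ let $I^{(k)}$ be the interval that the lemma provides for $\rho(\,\cdot\mid\Omega_k)$, and set
\[
A_k=\Omega_k\cap I^{(k)},\qquad\Omega_{k+1}=\Omega_k\setminus I^{(k)},\qquad U_k=A_0\cup\dots\cup A_k .
\]
Finally let $A_K=\Omega_K$. Then $\rho(\Omega_k)=s_k/r$, and $\rho(A_k)=q_k:=s_k/(21r)$ for $k<K$.

Call a Borel set $U$ \emph{$q$-visible} if $\rho(|P|\ge\frac14|P(y)|)\ge q$ for all $P\in\cP$ and $y\in U$. By Lemma~\ref{lem:int}~a), $U_k$ is $q_k$-visible for $k<K$.

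Let $\var(\psi;A)$ be the total variation of $\psi$ along increasing sequences in $A$. We claim that
\begin{equation}\label{eq:var}
\var(\psi;A_k)\le Cs_k^{-1/2+\alpha}\qquad(\psi\in\Psi_r,\ 0\le k\le K).
\end{equation}
Each $g_j$ has total variation at most $2$, which settles the case $k=K$. For $k<K$ let $E'_j$ be the event that $g_j$ is not constant on $I^{(k)}$, so that $\var(\psi;A_k)\le\frac2r\sum_j\IP(E'_j)$. Condition on $J=\{j:Y_j\in\Omega_k\}$ and on the variables outside $J$, and apply Lemma~\ref{lem:int}~b) to those in $J$. As $E'_j$ is independent of $Y_j$,
\[
\frac{s_k}r\sum_{j=1}^r\IP(E'_j)=\IE\sum_{j\in J}1_{E'_j}\le C\,\IE|J|^{1/2+\alpha}\le Cs_k^{1/2+\alpha}.
\]
This proves \eqref{eq:var}.

\subsection{Perturbations that preserve two moments}

We first show that resampling a small fraction of the variables rarely changes $Q$ by a noticeable relative amount. On the discrete cube much stronger results of this kind are known \cite{KKL}. The short proof below combines Erd\H{o}s's use of Sperner's theorem \cite{Er} with the random partition argument of \cite{Pe,HKM}.

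\begin{lemma}\label{lem:noise}
Let $\tau\ge1$ be an integer. Let $B$ contain each index $1,\dots,r$ independently with probability $1/\tau$, independently of $Y$. Let $Y'$ arise from $Y$ by replacing the coordinates in $B$ by fresh samples from $\rho$. Then for $0<\epsilon\le1$
\[
\IP\big(|Q(Y')-Q(Y)|>\epsilon|Q(Y)|\big)\le C\epsilon^{-1}\tau^{-1/14}.
\]
\end{lemma}

\begin{proof}
For a function $f$ on a cube $\{-1,1\}^k$, equipped with the uniform measure, let $\partial_jf=\frac12(f|_{x_j=1}-f|_{x_j=-1})$. Call $f$ \emph{almost affine} if there are constants $b_j$ with $|\partial_jf-b_j|\le\frac12|b_j|$ everywhere, for all $j$. For such $f$,
\begin{equation}\label{eq:LO}
\sum_{j=1}^k\IP(|\partial_jf|>\epsilon|f|)\le C\epsilon^{-1}\sqrt k .
\end{equation}
Indeed, we may assume $b_1\ge\dots\ge b_k\ge0$, and the terms with $b_j=0$ vanish. Raising any of the first $j$ coordinates increases $f$ by at least $b_j$. By Sperner's theorem, $f$ lies in a given half-open interval of length $b_j$ with probability at most $C/\sqrt j$. The $j$-th event implies $|f|<3b_j/(2\epsilon)$, so it has probability at most $C/(\epsilon\sqrt j)$.

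Next let $f$ be quadratic on $\{-1,1\}^\tau$. Then $\partial_jf$ is affine with constant coefficients $a_{ij}=\partial_i\partial_jf$. Put $k=\lfloor\tau^{1/7}\rfloor$. Choose a uniform point $x$ and an independent uniform set $J$ of $k$ coordinates. Applying \eqref{eq:LO} to each $\partial_jf$ gives
\[
\IP\Big(|a_{ij}|>\frac{|\partial_jf(x)|}{4k}\text{ for some }i\ne j\text{ in }J\Big)\le\frac{k^2}{\tau^2}\cdot\tau\cdot Ck\sqrt\tau=\frac{Ck^3}{\sqrt\tau}.
\]
Outside this event, $f$ is almost affine on the subcube through $x$ with free coordinates $J$, with $b_j=\partial_jf(x)$. Given the subcube, $x$ is uniform on it. So \eqref{eq:LO} implies
\begin{equation}\label{eq:cube}
\frac1\tau\sum_{j=1}^\tau\IP(|\partial_jf|>\epsilon|f|)\le\frac{Ck^3}{\sqrt\tau}+\frac C{\epsilon\sqrt k}\le C\epsilon^{-1}\tau^{-1/14}.
\end{equation}

Finally, take independent copies $Y^{(1)},Y^{(-1)}$ of $Y$ and independent uniform colours $\chi(1),\dots,\chi(r)\in\{1,\dots,\tau\}$. Given these, $f(x)=Q\big((Y_i^{(x_{\chi(i)})})_i\big)$ is quadratic in $x\in\{-1,1\}^\tau$. For uniform $x$ and $j$, the values of $f$ before and after flipping $x_j$ have the joint law of $(Q(Y),Q(Y'))$. Apply \eqref{eq:cube} with $\epsilon/2$.
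\end{proof}

\begin{lemma}\label{lem:tilt}
Let $U$ be $q$-visible, $q>0$. Let $\phi$ vanish outside $U$, be orthogonal to $\cP$ in $L^2(\rho)$, and satisfy $|\phi|\le1$ and $\|\phi\|^2\le q$. Let $\hat\IP$ refer to i.i.d.\ variables with law $\hat\rho=(1+\phi)\rho$.
\begin{itemize}
\item[a)] For every quadratic polynomial $R$ in any number of variables, $a\ge0$ and $\lambda>0$,
\[
\hat\IP(|R|>\lambda a)\le C\big(\IP(|R|>a)^{1/4}+\lambda^{-1/2}\big).
\]
\item[b)] For every integer $\tau\ge1$, the expectations of $g$ under $\rho^{\otimes r}$ and under $((1+\phi/\tau)\rho)^{\otimes r}$ differ by at most $C\tau^{-1/84}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) By scaling, and by a limit for $a=0$, we may take $a=1$. Put $\delta=\IP(|R|>1)$. We first treat sums $R=\sum_jP_j(Y_j)$ with $P_j\in\cP$ and prove
\begin{equation}\label{eq:lin}
\hat\IP(|R|>\lambda)\le C(\sqrt\delta+\lambda^{-2}).
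\end{equation}
We may assume $\delta\le\frac18$. Let $D_j=P_j(Y_j)-P_j(Y_j^*)$ for an independent copy $Y^*$ of $Y$. L\'evy's inequality gives $\IP(\max_j|D_j|>2)\le2\IP(|\sum_jD_j|>2)\le4\delta$. By independence, $\sum_j\IP(|D_j|>2)\le-\log(1-4\delta)\le8\delta$.

Call $j$ \emph{bad} if $\sup_UP_j-\inf_UP_j>16$. In that case every $b\in\IR$ satisfies $|P_j(y)-b|>8$ for some $y\in U$. Visibility gives $\rho(|P_j-b|>2)\ge q$, and hence $\IP(|D_j|>2)\ge q$. So there are at most $8\delta/q$ bad indices. On these coordinates the $\chi^2$-divergence of the product of $\hat\rho$ from the product of $\rho$ is at most $(1+q)^{8\delta/q}-1\le C\delta$. At a cost of $C\sqrt\delta$ in total variation we may therefore keep the law $\rho$ for the bad indices and change it only for the others, which we call good.

Condition on the set of good indices $j$ with $Y_j\in U$ and on the values of all other variables. These data have the same law under both measures, because $\hat\rho=\rho$ outside $U$ and $\hat\rho(U)=\rho(U)$. Conditionally, $R$ is a constant plus a sum of independent variables, each confined to an interval of length $16$. Its mean $\mu$ is the same under both measures, as $\phi$ is orthogonal to $\cP$. If $\sigma^2$ is its variance under the first measure, then its variance under the second is at most $2\sigma^2$, as $\hat\rho\le2\rho$.

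Outside a set of data of probability at most $2\delta$, the conditional probability of $|R|\le1$ under the first measure is at least $\frac12$. The Berry--Esseen theorem bounds it by $C/\sigma$, so $\sigma\le C$. Chebyshev's inequality then gives $|\mu|\le1+2\sigma$. Thus the conditional second moment of $R$ under the second measure is at most $C$, and \eqref{eq:lin} follows.

For general $R$ we may assume that there are at least two variables. Distributing the constant and the one-variable terms evenly over the pairs, write $R(y)=\sum_{i\ne j}f_{ij}(y_i,y_j)$ with quadratic $f_{ij}$ satisfying $f_{ij}(y,z)=f_{ji}(z,y)$. Put $\tilde R(y,z)=\sum_{i\ne j}f_{ij}(y_i,z_j)$. The decoupling theorem of de la Pe\~na and Montgomery-Smith \cite[Theorem 1]{PM} provides an absolute constant $C_0$ with the following property. For any vector $Z$ with independent coordinates, an independent copy $Z^*$, and $u>0$,
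\begin{align*}
\IP(|\tilde R(Z,Z^*)|>C_0u)&\le C_0\,\IP(|R(Z)|>u),\\
\IP(|R(Z)|>C_0u)&\le C_0\,\IP(|\tilde R(Z,Z^*)|>u).
\end{align*}
By the first inequality, $|\tilde R|>C_0$ has probability at most $C_0\delta$ when all coordinates have law $\rho$. With one argument fixed, $\tilde R$ is a sum of the type treated in \eqref{eq:lin}. Change the law in the first argument to $\hat\rho$. By \eqref{eq:lin} and Jensen's inequality, $|\tilde R|>C_0\lambda$ then has probability at most $C(\sqrt\delta+\lambda^{-2})$. After the same change in the second argument, $|\tilde R|>C_0\lambda^2$ has probability at most $C(\delta^{1/4}+\lambda^{-1})$. The second decoupling inequality gives $\hat\IP(|R|>C_0^2\lambda^2)\le C(\delta^{1/4}+\lambda^{-1})$, which is a).

b) Take $B$ and $Y'$ as in Lemma~\ref{lem:noise}, and let $\hat Y$ arise from $Y$ by replacing the coordinates in $B$ by fresh samples from $\hat\rho$. The coordinates of $\hat Y$ are i.i.d.\ with law $(1+\phi/\tau)\rho$. Given $B$ and $Y$, apply a) to the increment of $Q$ as a polynomial in the fresh samples, with $a=\epsilon|Q(Y)|$ and $\lambda=1/(2\epsilon)$. Lemma~\ref{lem:noise} and Jensen's inequality yield
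\[
\IP\big(|Q(\hat Y)-Q(Y)|>\tfrac12|Q(Y)|\big)\le C\big((\epsilon^{-1}\tau^{-1/14})^{1/4}+\epsilon^{1/2}\big).
\]
Outside this event $g(\hat Y)=g(Y)$. Choose $\epsilon=\tau^{-1/42}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

By intersecting with consecutive disjoint intervals, divide each $A_k$ into $l_k=\lceil s_k^{8\alpha}\rceil$ \emph{cells} of equal mass. Since $\frac{20}{21}<s_K\le1$, we have $l_K=1$ and
\begin{equation}\label{eq:cell}
\frac{s_k^{1-8\alpha}}{42r}\le\rho(J)\le\frac{s_k^{1-8\alpha}}r\qquad\text{for each cell }J\subset A_k .
\end{equation}
Let $\Pi\psi$ be the function that equals the $\rho$-average of $\psi$ on each cell. We estimate the contributions of $\psi-\Pi\psi$ and $\Pi\psi$ separately.

\emph{Step 1: The part $\psi-\Pi\psi$.} These functions are centred. By symmetrisation their contribution is at most
\[
\frac2m\,\IE\sup_{\psi\in\Psi}\Big|\sum_{i=1}^m\varepsilon_i(\psi-\Pi\psi)(Y_i)\Big|
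\]
with independent uniform signs $\varepsilon_i$. Arrange the sample points in a cell $J$ in increasing order, and let $M_J$ be the largest modulus of a partial sum of their signs. On $J$ we have $|\psi-\Pi\psi|\le\var(\psi;J)$. Summation by parts therefore bounds the sum over $Y_i\in J$ by $2\var(\psi;J)M_J$. Hence the sum over $Y_i\in A_k$ is at most $2\var(\psi;A_k)\max_{J\subset A_k}M_J$ in modulus.

The number $N_J$ of sample points in $J\subset A_k$ is binomial with mean at most $\theta_k=ms_k^{1-8\alpha}/r$, and $\theta_k\ge\frac12$ because $m\ge r$. Doob's inequality gives $\IE M_J^4\le C\,\IE N_J^2\le C\theta_k^2$. Thus
\[
\IE\max_{J\subset A_k}M_J\le Cl_k^{1/4}\theta_k^{1/2}\le Cs_k^{1/2-2\alpha}\sqrt{m/r}.
\]
By \eqref{eq:var} the total contribution is at most $C(rm)^{-1/2}\sum_{k\le K}s_k^{-\alpha}\le C(rm)^{-1/2}$, the sum being geometric.

\emph{Step 2: Projections of $\psi$.} For $0\le k<K$ let $\cV_k$ be the space of functions that are constant on cells, vanish outside $U_k$ and are orthogonal to $\cP$. Let $\phi$ be the orthogonal projection of $\psi\in\Psi_r$ onto $\cV_k$. We claim that
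\begin{equation}\label{eq:proj}
u:=r\|\phi\|^2\le Cs_k^{-1/336}.
\end{equation}
By \eqref{eq:basic} we have $u\le\frac14$, so we may assume that $\tau=\lfloor s_k^{1/4}/4\rfloor\ge1$. By \eqref{eq:cell} every cell in $U_k$ has mass at least $s_k^{1/2}/(42r)$. Hence $\sup\phi^2\le11s_k^{-1/2}$ and $|\tau\phi|\le1$. Moreover $\|\tau\phi\|^2\le s_k^{1/2}/(64r)\le q_k$. So Lemma~\ref{lem:tilt}~b) applies to $\tau\phi$ and $U_k$, and gives
\begin{equation}\label{eq:up}
\IE\Big(g(Y)\prod_{j=1}^r\big(1+\phi(Y_j)\big)\Big)-\IE g(Y)\le Cs_k^{-1/336}.
\end{equation}
Write the product as $1+\sum_j\phi(Y_j)+\Theta$. The linear term contributes $r\int\psi\phi\,d\rho=u$. Furthermore $\IE\Theta=0$ and
\[
\IE\Theta^2=(1+\|\phi\|^2)^r-1-u\le e^u-1-u\le u^2 .
\]
So $|\IE(g\Theta)|=|\IE((g-\frac12)\Theta)|\le u/2$. The left side of \eqref{eq:up} is therefore at least $u/2$, which proves \eqref{eq:proj}.

\emph{Step 3: The part $\Pi\psi$.} Put $\cV_{-1}=\{0\}$ and let $\cV_K$ be the space of all centred functions that are constant on cells. The spaces $\cV_k$ increase with $k$. Thus $\Pi\psi=\sum_{k=0}^K\chi_k$, where $\chi_k$ is the projection of $\psi$ onto $\cV_k\ominus\cV_{k-1}$.

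For $k<K$ this space has dimension at most $l_k\le2s_k^{1/400}$, because $\cV_{k-1}$ consists of the elements of $\cV_k$ that vanish on the cells of $A_k$. By \eqref{eq:proj}, $\|\chi_k\|\le Cr^{-1/2}s_k^{-1/672}$. For $k=K$ the dimension is at most $3$, the additional conditions being vanishing on $A_K$ and orthogonality to $y$ and $y^2$. Also $\|\chi_K\|\le r^{-1/2}$.

For a $d$-dimensional space of centred functions, expansion in an orthonormal basis and the Cauchy--Schwarz inequality give
\[
\IE\sup_{\|\chi\|\le1}\Big|\frac1m\sum_{i=1}^m\chi(Y_i)\Big|\le\sqrt{d/m}.
\]
The spaces above do not depend on $\psi$. Hence the contribution of $\Pi\psi$ is at most
\[
\frac C{\sqrt{rm}}\Big(1+\sum_{k<K}s_k^{\frac1{800}-\frac1{672}}\Big)\le\frac C{\sqrt{rm}} .
\]
Together with Step 1 this proves the proposition. \qed

\begin{thebibliography}{99}
\bibitem{ACW} R. Adamczak, D. Chafa\"i, P. Wolff: Circular law for random matrices with exchangeable entries, \textit{Random Structures Algorithms} \textbf{48}, 454--479 (2016).

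\bibitem{BG} G. Ben Arous, A. Guionnet: The spectrum of heavy tailed random matrices, \textit{Comm. Math. Phys.} \textbf{278}, 715--751 (2008).

\bibitem{BMP} L. Bogachev, S. Molchanov, L. Pastur: On the density of states of random band matrices, \textit{Math. Notes} \textbf{50}, 1232--1242 (1992).

\bibitem{BCC} C. Bordenave, P. Caputo, D. Chafa\"i: Spectrum of non-Hermitian heavy tailed random matrices, \textit{Comm. Math. Phys.} \textbf{307}, 513--560 (2011).

\bibitem{Ch} S. Chatterjee: A generalization of the Lindeberg principle, \textit{Ann. Probab.} \textbf{34}, 2061--2076 (2006).

\bibitem{Chin} C. W. Chin: Necessary and sufficient conditions for convergence to the semicircle distribution, arXiv:2105.09519.

\bibitem{PM} V. H. de la Pe\~na, S. J. Montgomery-Smith: Decoupling inequalities for the tail probabilities of multivariate $U$-statistics, \textit{Ann. Probab.} \textbf{23}, 806--816 (1995).

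\bibitem{DF} P. Diaconis, D. Freedman: Finite exchangeable sequences, \textit{Ann. Probab.} \textbf{8}, 745--764 (1980).

\bibitem{Er} P. Erd\H{o}s: On a lemma of Littlewood and Offord, \textit{Bull. Amer. Math. Soc.} \textbf{51}, 898--902 (1945).

\bibitem{FKK} M. Fleermann, W. Kirsch, T. Kriecherbauer: The almost sure semicircle law for random band matrices with dependent entries, arXiv:1711.10196 (version of October 2019).

\bibitem{GL} A. Guntuboyina, H. Leeb: Concentration of the spectral measure of large Wishart matrices with dependent entries, \textit{Electron. Commun. Probab.} \textbf{14}, 334--342 (2009).

\bibitem{HKM} P. Harsha, A. Klivans, R. Meka: Bounding the sensitivity of polynomial threshold functions, \textit{Theory Comput.} \textbf{10}, 1--26 (2014).

\bibitem{Jung} P. Jung: L\'evy--Khintchine random matrices and the Poisson weighted infinite skeleton tree, \textit{Trans. Amer. Math. Soc.} \textbf{370}, 641--668 (2018).

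\bibitem{KKL} V. Kabanets, D. M. Kane, Z. Lu: A polynomial restriction lemma with applications, \textit{Proc. 49th ACM Symposium on Theory of Computing} (2017).

\bibitem{Ka} D. M. Kane: The correct exponent for the Gotsman--Linial conjecture, \textit{Comput. Complexity} \textbf{23}, 151--175 (2014).

\bibitem{KK} W. Kirsch, T. Kriecherbauer: Random matrices with exchangeable entries, arXiv:1807.05159.

\bibitem{Ma} P. Massart: About the constants in Talagrand's concentration inequalities for empirical processes, \textit{Ann. Probab.} \textbf{28}, 863--884 (2000).

\bibitem{OA} OpenAI: Average sensitivity of polynomial threshold functions, preprint, \texttt{github.com/openai/math} (2026).

\bibitem{Pa} L. Pastur: On the spectrum of random matrices, \textit{Theoret. and Math. Phys.} \textbf{10}, 67--74 (1972).

\bibitem{Pe} Y. Peres: Noise stability of weighted majority, arXiv:math/0412377.

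\bibitem{VW} A. W. van der Vaart, J. A. Wellner: \textit{Weak Convergence and Empirical Processes}, Springer (1996).
\end{thebibliography}
\end{document}
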